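# The price of analysis model robustness in randomized trials with symmetric heavy-tailed outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust regression can estimate the average treatment effect (ATE) of a randomized trial when the errors are symmetric and the main effect of the covariates is misspecified. We determine how much of this protection survives when the treatment contrast is also unknown. We consider one endpoint under jump-to-reference, with covariates known to be uniform on $[0,1]^d$ and dropout independent of covariates and outcomes within each arm. The regression functions are $\beta$-Hölder. The errors are conditionally symmetric with a bounded $p$th conditional moment, $1\le p<2$, and their law may otherwise depend arbitrarily on the covariates.

In this model the minimax root mean squared error is of exact order $n^{-r}$, where

$$
r=\frac{\theta+\gamma}{1+2\theta},\qquad \gamma=\min(\beta/d,1/2),
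$$

and $\theta$ is the positive root of $(2-p)\theta^2=p(1+\gamma)\theta+p\gamma$. Uniform root-$n$ estimation is therefore possible if and only if $\beta\ge d/2$. Below this threshold the exponent can be irrational even for integer parameters: it equals $(11+\sqrt{41})/40$ when $p=\beta=1$ and $d=4$. The lower bound holds already for centered normal mixture errors with the same conditional law in both arms. A chain of Huber-type corrections attains it without logarithmic loss.

**Keywords:** Heavy tails; Huber loss; jump-to-reference; minimax lower bound; model misspecification.

## 1 Introduction

### 1.1 Analysis model robustness

An analysis of a clinical trial should tolerate both extreme outcomes and a wrong working model. Liu, Zhang, Golm, Liu and Yang (2022) pursue these two aims for longitudinal trials under jump-to-reference (J2R; Carpenter, Roger and Kenward, 2013). After robust mean imputation, they fit a working model with a treatment contrast $g$ and a main effect $h$ by minimizing a robust loss. Assuming symmetric errors, they obtain root-$n$ asymptotic normality for the ATE under misspecification of the working model, a property they call analysis model robustness.

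Their proof follows Xiao, Zhang and Lu (2019). In both papers $h$ may be misspecified, while the true $g$ belongs to the working family. Least squares with an intercept and a treatment term needs no such restriction, but it is sensitive to heavy tails. We ask how accurate any estimator can be when the tails are heavy and $g$ is only known to be smooth.

### 1.2 Symmetric errors and functional estimation

Without symmetry, a bounded $p$th moment with $1<p<2$ gives the minimax rate $n^{-(p-1)/p}$ for a mean (Bubeck, Cesa-Bianchi and Lugosi, 2013; Devroye et al., 2016). Symmetry often restores Gaussian rates. This is known for location (Novikov, Steurer and Tiegel, 2023) and for nonparametric regression (Fan, Gu and Zhou, 2024). For identically distributed symmetric errors and sufficiently smooth regression functions, Cai and Zhou (2009) reduce the problem to Gaussian regression through local medians.

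For treatment effects with non-normal errors, Athey et al. (2023) derive efficient estimators under a parametric relation between the two outcome distributions. Kim (2026) does so under a finite-dimensional mean model whose errors have finite variance and are independent of the covariates within each arm. These results do not cover a nonparametric contrast with covariate-dependent heavy tails.

The closest methods come from the theory of functionals with rough nuisance parameters (Robins and Ritov, 1997; Robins et al., 2008, 2009, 2017). There, the root-$n$ threshold for a missing-data mean is that the smoothness indices of the regression and the propensity sum to $d/2$. Aronow and Lopatto (2026) find another nonstandard exponent, for variance estimation under a rough design density and bounded fourth moments. In our problem the propensity and the design density are both known, and the difficulty comes from the tails.

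### 1.3 Our contribution: the exact minimax rate

For the model of Section 3, we prove a lower bound for all estimators and construct an estimator that matches it up to a constant. To our knowledge, the rate is new. It shows that symmetry cannot provide uniform root-$n$ analysis model robustness when $p<2$ and $\beta<d/2$, however small the Hölder radius of the misspecification.

Both proofs use a sequence of spatial scales paired with a sequence of outlier sizes. In the lower bound, each layer of outliers conceals the signal left visible by the preceding layer. In the estimator, each correction repairs the clipping done by the preceding one. The quadratic equation for $\theta$ expresses the fixed point of this recursion.

Several ingredients are borrowed. Chains of projection kernels occur in the higher-order estimators of Robins et al. (2008, 2017), and priors built from randomly signed bumps occur in Robins et al. (2009). We also use moment matching (Lepski, Nemirovski and Spokoiny, 1999), local medians (Brown, Cai and Zhou, 2008), and unbiased random truncation of a series (Rhee and Glynn, 2015).

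Section 2 explains the obstruction through an example. Section 3 specifies the model, Section 4 constructs the estimator, and Section 5 states the two bounds. Section 6 concludes. All proofs are in the supplementary material.

## 2 A motivating example

Consider two strata, no dropout, and control mean zero. A fraction $(1-\eta)/2$ of the population has treatment effect $-b$ and $\mathcal N(0,1)$ errors. The rest has effect $b$ and error law

$$
\{(1-\eta)\mathcal N(0,1)+2\eta\,\mathcal N(0,l^2)\}/(1+\eta).
$$

Within each stratum, the error law is symmetric and common to both arms. The ATE is $b\eta$, and the treated outcomes have marginal law

$$
\frac{1-\eta}{2}\{\mathcal N(b,1)+\mathcal N(-b,1)\}+\eta\,\mathcal N(b,l^2).
$$

Only the wide component carries the sign of the ATE. Reversing $b$ changes this law by a Kullback–Leibler divergence of at most $2\eta b^2/l^2$. If $l$ is large and the strata cannot be located, the sign is hard to learn.

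Smoothness helps because an outlier has nearly the same treatment effect as its neighbors. However, those neighbors may be outliers too, of a smaller size. The minimax rate depends on how far this concealment can be repeated.

## 3 Basic setup

We observe $n$ independent copies of $(X,A,R,RY)$. Here $X$ is the baseline covariate, $A$ is the treatment, $R$ indicates completion, and $Y$ is the endpoint that would be recorded on completion.

### 3.1 The trial and the outcome model

**Assumption 1 (Design and dropout).** $X$ is uniform on $[0,1]^d$, and $A$ is independent of $X$ with $\mathbb P(A=1)=\pi\in(0,1)$. Given $A$, the indicator $R$ is independent of $(X,Y)$, with $\mathbb P(R=1\mid A=a)=\rho_a\in(0,1]$.

For $\beta>0$, let $\beta_0=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the largest supremum norm of a derivative of order at most $\beta_0$, plus the largest $(\beta-\beta_0)$-Hölder seminorm of a derivative of order $\beta_0$.

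**Assumption 2 (Outcome model).** We have

$$
Y=h(X)+Ag(X)+\varepsilon,\qquad \|h\|_\beta\le L,\quad \|g\|_\beta\le L.
$$

Given $(X,A)$, the error is symmetric about zero and $\mathbb E(|\varepsilon|^p\mid X,A)\le\sigma^p$.

**Assumption 3 (J2R).** In either arm, the endpoint of a participant who drops out has conditional mean $h(X)$ given $X$.

The ATE is then

$$
\tau=\rho_1\int_{[0,1]^d}g(x)\,dx.
$$

Complete data correspond to $\rho_0=\rho_1=1$.

Fix $1\le p<2$, $\beta,L,\sigma>0$, and $d,\pi,\rho_0,\rho_1$. Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Let $\mathcal P_0$ be the subclass in which $h=0$, $\varepsilon$ is independent of $A$ given $X$, and $\varepsilon\mid X=x$ is a finite mixture of centered normal laws. In this mixture only the weights may depend on $x$.

Constants $c,C$ depend only on the fixed parameters and may change between occurrences.

### 3.2 The exponent and the scales

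Put $\kappa=p/(2-p)\ge1$ and $\gamma=\min(\beta/d,1/2)$. Define $\theta>0$ and $r$ by

$$
\theta^2=\kappa(1+\gamma)\theta+\kappa\gamma,\qquad r=\frac{\theta+\gamma}{1+2\theta}. \tag{1}
$$

Both constructions use the quantities

$$
N=n^{(1-2\gamma)/(1+2\theta)},\qquad q=1-\frac\kappa\theta,\qquad V_j=N^{q^{j-1}},\qquad \lambda_j=V_{j+1}^{-\theta/\gamma}\quad(j\ge1). \tag{2}
$$

## 4 Proposed chained robust method

The method is applied separately to the completers in each arm. In Steps 1–4, $n$ is their number and the target is $\int m$, where $m=h$ or $m=h+g$. If $\beta>d/2$, replace $\beta$ by $d/2$.

Fix a smooth odd function $\psi$ such that $\psi(y)=y$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi'=0$ outside $[-2,2]$. This is a smoothed Huber score. Set

$$
U_j=\exp\{(3/2)^j\},\qquad l_j=(U_jV_j^\kappa)^{1/p},\qquad \psi_j(y)=l_j\psi(y/l_j).
$$

Divide the unit cube into cubes of side $1/\lceil\lambda_j^{-1/d}\rceil$. Let $K_j(x,x')$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree at most $\beta_0$ on each of these cubes.

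**Step 1.** Let $n_*=\lfloor(n/2)^{1/d}\rfloor^d$ and draw $M\sim\mathrm{Poisson}(n_*)$. Return zero if $n<2$ or $M>n$. Otherwise keep the first $M$ observations and divide $[0,1]^d$ into $n_*$ congruent cells. Rescale each cell to the unit cube, keeping its observations in their original order.

**Step 2.** Let $k_0$ be 31 times the dimension of the space of polynomials of degree at most $\beta_0$. In a cell with $k\ge k_0$ observations, split the first $k_0$ into 31 equal groups. Interpolate the outcomes in each group by such a polynomial, and let $\hat m$ be the coefficientwise median of the interpolants.

Let $\mathcal G$ be the event that all 31 interpolation matrices have inverses of norm at most $C_0$. These matrices are almost surely invertible, so we can fix $C_0$ with $\mathbb P(\mathcal G)>0$. This probability refers to $k_0$ independent uniform points and is known.

**Step 3.** Relabel the remaining observations of the cell as $(X_j,Y_j)$, $j\ge1$, and put $\tilde Y_j=Y_j-\hat m(X_j)$. Compute $T_0=\int\hat m$ and

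$$
T_j=\psi_j(\tilde Y_j)\prod_{i<j}\{1-\psi_i'(\tilde Y_i)\}K_i(X_i,X_{i+1}),\qquad j\ge1. \tag{3}
$$

**Step 4.** The cell estimate is zero if $k<k_0$, and otherwise is

$$
S=\frac{\mathbb I(\mathcal G)}{\mathbb P(\mathcal G)}\sum_{j=0}^{k-k_0}\frac{T_j}{\mathbb P\{\mathrm{Poisson}(1)\ge k_0+j\}}. \tag{4}
$$

Average these estimates over all cells and clip the result to $[-2L,2L]$.

Let $\hat\mu_a$ be the output for arm $a$. Let $\hat\rho_1$ be the completion fraction in the treated arm, taken as zero if that arm is empty. The ATE estimator is

$$
\hat\tau=\hat\rho_1(\hat\mu_1-\hat\mu_0).
$$

**Remark 1 (Origin of the quadratic equation).** The following heuristic is not used in the proofs. Suppose a chain with second moment $V$ has bias of order $n^{-\gamma}V^{-\theta}$. Its first link clips a fraction $V^{-\kappa}$ of the observations. A clipped observation is repaired from a window of relative volume $\lambda$, by a chain whose second moment may be $\lambda V^{1+\kappa}$. This suggests

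$$
V^{-\theta}\asymp V^{-\kappa}\min_\lambda\{\lambda^\gamma+(\lambda V^{1+\kappa})^{-\theta}\}.
$$

Equating exponents gives (1).

## 5 Theoretical properties and the limit of analysis model robustness

**Theorem 1 (Lower bound).** Let $1\le p<2$ and $\beta>0$. There is $c>0$ such that, for all sufficiently large $n$,

$$
\inf_{\tilde\tau}\ \sup_{P\in\mathcal P_0}\ P\big(|\tilde\tau-\tau|\ge cn^{-r}\big)\ge\frac13,
$$

where the infimum is over all estimators, including randomized ones.

**Theorem 2 (Upper bound).** Let $1\le p<2$ and $\beta>0$. The estimator of Section 4, which uses $p$, $\beta$ and the uniform covariate law, satisfies

$$
\sup_{P\in\mathcal P}\ \mathbb E_P(\hat\tau-\tau)^2\le Cn^{-2r}.
$$

The minimax root mean squared error is therefore of order $n^{-r}$ over both $\mathcal P_0$ and $\mathcal P$. Since

$$
\frac12-r=\frac{1-2\gamma}{2(1+2\theta)},
$$

it is of order $n^{-1/2}$ exactly when $\beta\ge d/2$.

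*Table 1. The minimax exponent $r$.*

| | $\beta/d=1/10$ | $\beta/d=1/4$ | $\beta/d=1/3$ | $\beta/d\ge1/2$ |
|---|---|---|---|---|
| $p=1$ | 0.381 | $(11+\sqrt{41})/40\approx0.435$ | $(7+\sqrt7)/21\approx0.459$ | $1/2$ |
| $p=3/2$ | 0.449 | 0.472 | 0.482 | $1/2$ |

**Remark 2 (Longitudinal trials).** Theorem 1 extends to any number of visits. Insert intermediate visits with independent standard normal outcomes, and let dropout occur at the last visit. These visits add no information. Under $\mathcal P_0$, every sequential regression in the control arm is then linear, with zero coefficients and symmetric errors. Thus the lower bound holds even when the imputation model of Liu et al. (2022) is correct and known.

**Remark 3 (Relation to the existing guarantees).** Every error law in $\mathcal P_0$ has a smooth, positive, symmetric, unimodal density and finite moments of all orders. Theorem 1 concerns uniform accuracy when only the $p$th moment is uniformly bounded, and the hard laws change with $n$. It does not contradict limit theorems for a fixed law or for a correctly specified contrast. It limits their uniform extension to a misspecified contrast, whatever loss or tuning rule is used.

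## 6 Conclusion

Under Assumptions 1–3 with $1\le p<2$, simultaneous protection against heavy tails and an unknown contrast costs nothing in rate when $\beta\ge d/2$. Below that threshold it has the polynomial cost determined by (1).

The lower bound carries over to every larger model, including those with an unknown covariate law or history-dependent dropout. We have not proved a matching upper bound in those models. The estimator serves to establish sharpness: it is not adaptive to $p$ or $\beta$, and its constants are too large for practical use.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *J. R. Stat. Soc. B* 85.

Brown, L. D., Cai, T. T. and Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* 36.

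Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59.

Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *Ann. Statist.* 37.

Carpenter, J. R., Roger, J. H. and Kenward, M. G. (2013). Analysis of longitudinal trials with protocol deviation. *J. Biopharm. Stat.* 23.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Fan, J., Gu, Y. and Zhou, W.-X. (2024). How do noise tails impact on deep ReLU networks? *Ann. Statist.* 52.

Kim, M. (2026). Structured semiparametric estimation of average treatment effects with treatment-specific non-Gaussian error distributions. arXiv:2604.07770.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

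Liu, S., Zhang, Y., Golm, G. T., Liu, G. and Yang, S. (2022). Robust analyses for longitudinal clinical trials with missing and non-normal continuous outcomes. arXiv:2203.10561.

Novikov, G., Steurer, D. and Tiegel, S. (2023). Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45.

Robins, J. M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

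Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Xiao, W., Zhang, H. H. and Lu, W. (2019). Robust regression for optimal individualized treatment rules. *Stat. Med.* 38.

---

# Supplementary material

Section S1 records identities for the scales. Sections S2 and S3 prove Theorems 1 and 2, and notation introduced in either is local to that section. Constants never depend on $n$, a level $j$, or a cell count $k$.

## S1 Identities for the scales

**Lemma S1.** We have $\kappa<\theta<2\kappa$, so that $0<q<1/2$ and $V_j\ge V_{j+1}^2\ge1$. Moreover,

$$
n^{-r}=(N/n)^{1/2}=n^{-\gamma}N^{-\theta}, \tag{S1}
$$

$$
\lambda_j^\gamma\prod_{i\le j}V_i^{-\kappa}=N^{-\theta},\qquad \lambda_jV_j^\kappa=V_{j+1}/V_j. \tag{S2}
$$

*Proof.* The polynomial $x^2-\kappa(1+\gamma)x-\kappa\gamma$ is negative at $\kappa$. At $2\kappa$ it equals $2\kappa^2(1-\gamma)-\kappa\gamma$, which is positive because $\kappa\ge1$ and $\gamma\le1/2$. Equation (S1) follows by substitution.

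Since $\kappa=\theta(1-q)$, we have $V_i^{-\kappa}=(V_{i+1}/V_i)^\theta$. The first identity in (S2) follows by telescoping. Equation (1) gives $\theta q=\gamma(1+\kappa-q)$, so $\lambda_j=V_j^{-(1+\kappa-q)}$. This is the second identity. $\square$

## S2 Proof of Theorem 1

By rescaling $Y$ and $L$, we may take $\sigma=3$. The observed data can be generated from the complete data by a fixed randomization, so we may reveal every outcome.

If $\beta\ge d/2$, take standard normal errors and $g=\pm cn^{-1/2}$. For small $c$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/4$. The two-point testing argument then proves the theorem.

From now on, $\gamma=\beta/d<1/2$ and $n$ is large. In particular, $N\to\infty$.

### S2.1 Construction of two priors

**Levels.** Let $J$ be the largest integer with $V_J\ge4^{J+1}$. For $1\le j\le J$, set

$$
\eta_j=2^jV_j^{-\kappa},\qquad s_j=4^{-j}V_j^{(1+\kappa)/2},\qquad v_j=2^{-j^2/2}\lambda_j,\qquad P_j=\eta_1\cdots\eta_j.
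$$

The $j$th layer of outliers will have average weight $\eta_j$ and standard deviation $s_j$. Since $V_j\ge4^{j+1}$, $\kappa\ge1$ and $(1+\kappa)p/2=\kappa$,

$$
\eta_1\le\dots\le\eta_J,\qquad \sum_{j=1}^J\eta_j\le\frac14,\qquad s_j\ge1,\qquad \eta_js_j^p\le2^{-j},\qquad \eta_js_j^2=8^{-j}V_j. \tag{S3}
$$

Put $\eta_0=1-\sum_{j=1}^J\eta_j$ and $s_0=v_0=P_0=1$. Define probabilities $\varpi_j=2^{-j-1}$ for $0\le j<J$ and $\varpi_J=2^{-J}$. With $c_0=2^{-d-2}$ and a small constant $c_1\in(0,1]$, let

$$
\delta=c_1n^{-r},\qquad b_j=\frac{\delta}{\varpi_jc_0^jP_j}\quad(0\le j\le J).
$$

The constants $C$ below do not depend on $c_1$. By (S2), $P_jv_j^\gamma\ge2^{j^2/4}N^{-\theta}$ for $j\ge1$, and this also holds for $j=0$. Hence (S1) gives

$$
b_j\le Cc_1n^{-\gamma}v_j^\gamma\qquad(0\le j\le J). \tag{S4}
$$

**Random fields.** Fix $\phi\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}\phi(x-z)^2=1$ for every $x$. Using independent uniform signs $\epsilon_{jz}$, define

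$$
\xi_0\equiv1,\qquad \xi_j(x)=\sum_{z\in\mathbb Z^d}\epsilon_{jz}\,\phi(v_j^{-1/d}x-z)\quad(1\le j\le J).
$$

Then $|\xi_j|\le2^{d/2}$ and $\mathbb E\,\xi_j(x)^2=1$. Points at supremum distance at least $2v_j^{1/d}$ involve disjoint sets of signs in $\xi_j$. Also fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$.

**Amplitude.** Let $Q=\lceil1/(4\gamma)\rceil$. There is a random variable $T\in[-1,1]$ such that

$$
\mathbb ET>0,\qquad \mathbb ET^{2i-1}=0\quad(2\le i\le Q). \tag{S5}
$$

To construct it, solve the nonsingular Vandermonde system $\sum_{u=1}^Qa_u(u/Q)^{2i-1}=\mathbb I(i=1)$, $1\le i\le Q$. Then let $T=\operatorname{sign}(a_u)u/Q$ with probability proportional to $|a_u|$.

**The priors $\Pi_\pm$.** Divide $[0,1]^d$ into $n^*=\lceil n^{1/d}\rceil^d$ congruent cells, and rescale each to the unit cube. Independently in each cell, draw a level $j$ with probability $\varpi_j$, an independent copy of $T$, and independent copies of the fields. On that cell, set

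$$
h=0,\qquad g(x)=\pm b_jT\chi(x)\xi_j(x).
$$

The error is $\mathcal N(0,s_D^2)$ given $X$, $A$ and a label $D\in\{0,\dots,J\}$. The label has law

$$
\mathbb P(D=i\mid X=x,A)=\eta_i\{1+u_j(x,i)\},
$$

where

$$
u_j(x,i)=c_0\sum_{m=1}^j\omega_m(i)\,\xi_{m-1}(x)\xi_m(x),\qquad \omega_m(i)=\mathbb I(i=m)-\eta_m.
$$

This is a probability distribution, because $\sum_i\eta_i\omega_m(i)=0$ and $|u_j|\le1/2$. The two priors differ only in the sign of $g$.

**Lemma S2.** For small $c_1$, both priors are supported on $\mathcal P_0$. Under $\Pi_\pm$,

$$
\tau=\pm c_2\delta+o_{\mathbb P}(\delta),\qquad c_2=\rho_1\,\mathbb E(T)\int\chi>0.
$$

*Proof.* By (S3), the conditional $p$th moment of the error is at most $\frac32(1+\sum_{j\ge1}2^{-j})=3\le\sigma^p$.

We have $\|\chi\xi_j\|_\beta\le Cv_j^{-\gamma}$. Returning to the original coordinates multiplies this bound by at most $Cn^\gamma$. The cell functions have disjoint supports, so joining them increases the largest norm by at most a constant factor. Thus (S4) gives $\|g\|_\beta\le Cc_1\le L$.

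Only level zero contributes to the prior mean of $\tau$, which is $\pm c_2\delta$. Independence of the cells bounds the prior variance by $Cn^{-1-2\gamma}=o(\delta^2)$. $\square$

### S2.2 The likelihood in one cell

Give the statistician a $\mathrm{Poisson}(2n^*)$ number of observations, and reveal their labels. Under each prior the cells are independent, and each contains a $\mathrm{Poisson}(2)$ number of points.

Write a point as $z=(x,A,D,Z)$, where $Z=Y/s_D$. Under the reference law $\nu$, these four coordinates are independent: $x$ is uniform, $A$ is Bernoulli$(\pi)$, $\mathbb P(D=i)=\eta_i$, and $Z$ is standard normal.

For a configuration $z_1,\dots,z_k$, put $\zeta_i=A_i\chi(x_i)\xi_j(x_i)/s_{D_i}$ and

$$
G_j(t)=\mathbb E_\xi\prod_{i=1}^k\{1+u_j(x_i,D_i)\}\exp(t\zeta_iZ_i-t^2\zeta_i^2/2).
$$

The two mixture densities with respect to $\nu^k$ are

$$
f_\pm=\sum_{j=0}^J\varpi_j\,\mathbb E_T\,G_j(\pm b_jT).
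$$

Let $d\mu=7e^{|Z|}d\nu$. For a function $F$ of finite configurations, define the norm

$$
\|F\|^2=\sum_{k\ge0}\frac1{k!}\int F(z_1,\dots,z_k)^2\,d\mu^k.
$$

For large $n$, (S4) gives $|b_j\zeta_i|\le1$. Hence $f_\pm\ge\prod_i\frac12e^{-1/2-|Z_i|}$. The squared Hellinger distance in one cell therefore satisfies

$$
\mathcal H^2=\sum_{k\ge0}\frac{e^{-2}2^k}{k!}\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2d\nu^k\le\|f_+-f_-\|^2. \tag{S6}
$$

Each $G_j$ is entire. For complex $|t|\le2$, it is bounded by $\prod_iCe^{C|Z_i|}$, a function of finite norm. Cauchy's estimates, (S4) and (S5) give

$$
\Big\|f_+-f_--2\,\mathbb E(T)\sum_{j=0}^J\varpi_jb_jG_j'(0)\Big\|\le C\max_jb_j^{2Q+1}=o(n^{-1/2}). \tag{S7}
$$

### S2.3 Cancellation between levels

**Lemma S3.** $\big\|\sum_{j=0}^J\varpi_jb_jG_j'(0)\big\|\le C\delta N^{-1/2}$.

*Proof.* We expand the derivatives, cancel the large terms, and bound those that remain.

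*Expansion.* Fix $k$. The terms of $\varpi_jb_jG_j'(0)$ are indexed by a differentiated point $i_0\in\{1,\dots,k\}$ and disjoint sets $B_1,\dots,B_j\subset\{1,\dots,k\}$. The point $i_0$ may belong to one of these sets. With $B_{j+1}=\{i_0\}$, the corresponding term is

$$
\frac{\delta}{c_0^jP_j}\,\frac{A_{i_0}\chi(x_{i_0})Z_{i_0}}{s_{D_{i_0}}}\prod_{m=1}^j\Big\{\Gamma_m\prod_{i\in B_m}c_0\,\omega_m(D_i)\Big\}, \tag{S8}
$$

where

$$
\Gamma_m=\mathbb E\Big\{\prod_{i\in B_m}\xi_m(x_i)\prod_{i\in B_{m+1}}\xi_m(x_i)\Big\}.
$$

There are $k(j+1)^k$ terms. Since $\xi_m$ is symmetric, a term vanishes unless every $|B_m|+|B_{m+1}|$ is even. As $|B_{j+1}|=1$, we may assume that every $|B_m|$ is odd. In particular, $j\le k$, the net power of $c_0$ is nonnegative, and $\prod_m|\Gamma_m|\le C^k$.

*Spatial support.* The factor $\Gamma_m$ vanishes unless some point of $B_m$ is within distance $2v_m^{1/d}$ of some point of $B_{m+1}$. Otherwise its two products are independent, and each has mean zero.

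Choose one such pair for each $m<j$. The pairs form a forest, since the sets are disjoint and only one edge joins each consecutive pair of sets. There are at most $\prod_m|B_m|^2\le4^k$ choices. Integrating the leaves successively shows that the term is supported on a set of $(x_1,\dots,x_k)$ of volume at most $C^kv_1\cdots v_{j-1}$. If $i_0$ belongs to none of $B_1,\dots,B_j$, the pair for $m=j$ can be added to the forest, which gives a further factor $v_j$.

For $1\le j\le J+1$, put $I_j=\prod_{m=1}^{j-1}(v_m/\eta_m)$. By (S2),

$$
I_j/V_j\le2^{-(j-1)^3/6}/N. \tag{S9}
$$

Since $\mu$ is a product measure, for $j\ge1$ the squared $L^2(\mu^k)$ norm of (S8) is at most

$$
C^k\delta^2\,\frac{I_j}{\eta_j}\,\Omega,\qquad \Omega=\frac1{P_j}\,\mathbb E_\nu\Big\{s_{D_{i_0}}^{-2}\prod_{m=1}^j\prod_{i\in B_m}\omega_m(D_i)^2\Big\}. \tag{S10}
$$

We will use

$$
\mathbb E_\nu\,\omega_m(D)^2\le\eta_m,\qquad \mathbb E_\nu\{\omega_m(D)^2s_D^{-2}\}\le\eta_m(s_m^{-2}+\eta_m).
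$$

*Classification.* There are four types of term.

1. **Some $|B_m|\ge3$.** Then $\Omega\le\eta_m^2\le\eta_j^2$. Since $\kappa\ge1$, we get $\Omega/\eta_j\le2^j/V_j$.

2. **All sets are singletons, and $i_0\in B_m$ for some $m<j$.** Then $\Omega\le s_m^{-2}+\eta_m\le16^jV_m^{-\kappa}$. Since $V_m\ge V_j^2$, we get $\Omega/\eta_j\le16^jV_j^{-\kappa}\le16^j/V_j$.

3. **All sets are singletons, and $i_0$ belongs to none of $B_1,\dots,B_j$.** Call these the open terms. All terms at level zero are open.

4. **All sets are singletons, $j\ge1$, and $B_j=\{i_0\}$.** Here $\Gamma_j=\mathbb E\,\xi_j(x_{i_0})^2=1$. Split the term according to $\omega_j(D_{i_0})=\mathbb I(D_{i_0}=j)-\eta_j$. The indicator part obeys (S10) with $\Omega$ replaced by $s_j^{-2}$, and (S3) gives $s_j^{-2}/\eta_j=8^j/V_j$.

*Cancellation.* Consider the remaining part of a term of type 4. Its coefficient is

$$
\frac{\delta}{c_0^jP_j}(-c_0\eta_j)=-\frac{\delta}{c_0^{j-1}P_{j-1}}.
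$$

Its other factors are those of the open term at level $j-1$ indexed by $(i_0;B_1,\dots,B_{j-1})$. This correspondence is a bijection. Hence these parts cancel all open terms at levels $0,\dots,J-1$ exactly.

An open term at level $J$ has the additional volume factor $v_J$, so its squared $L^2(\mu^k)$ norm is at most $C^k\delta^2I_{J+1}$. By the definition of $J$, we have $V_{J+1}<4^{J+2}\le16^{J+1}$. Assign these terms the index $J+1$, and assign every other surviving term its own level as index.

*Summation.* Every surviving term of index $j\in\{1,\dots,J+1\}$ has squared $L^2(\mu^k)$ norm at most $C^k\delta^2\,16^jI_j/V_j$. There are at most $k(j+1)^k$ such terms. If $F_j$ denotes their sum, (S9) gives

$$
\|F_j\|^2\le\frac{\delta^2}N\,16^j\,2^{-(j-1)^3/6}\sum_{k\ge1}\frac{C^kk^2(j+1)^{2k}}{k!}\le\frac{\delta^2}N\,e^{Cj^2}\,2^{-(j-1)^3/6}.
$$

The square roots of these bounds are summable over $j\ge1$. The triangle inequality proves the lemma. $\square$

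### S2.4 Completion of the proof

Combining (S1), (S6), (S7) and Lemma S3,

$$
n^*\mathcal H^2\le Cn\delta^2/N+o(1)=Cc_1^2+o(1).
$$

Squared Hellinger distance is subadditive over independent cells. For small $c_1$ and large $n$, the two Poisson mixtures therefore have total variation distance at most $1/5$.

The Poisson sample size is independent of the prior draw and is at least $n$ with probability tending to one. Keeping the first $n$ observations shows that the two mixtures of $n$-sample laws have total variation distance at most $1/4$.

Now use the sign of any estimator $\tilde\tau$ to test between the priors. The two error probabilities sum to at least $3/4$. By Lemma S2, outside an event of probability $o(1)$, this test is correct whenever $|\tilde\tau-\tau|<c_2\delta/2$. Under one of the priors, therefore,

$$
\mathbb P(|\tilde\tau-\tau|\ge c_2\delta/2)\ge3/8-o(1).
$$

Both priors are supported on $\mathcal P_0$, so Theorem 1 follows. $\square$

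## S3 Proof of Theorem 2

Hölder balls on the cube are nested up to constants, so we may assume $\gamma=\beta/d\le1/2$. We first treat one arm with $n\ge2$ completers and an untruncated Poisson sample.

The cells are independent. In each cell, generate an infinite independent sequence of observations and reveal an independent $\mathrm{Poisson}(1)$ number of them. Then $\mathcal G$ and all the $T_j$ are defined independently of the cell count.

We work in one rescaled cell. The *pilot* means its first $k_0$ observations.

### S3.1 The pilot and the clipping probabilities

By Taylor's theorem, $\|m-m_0\|_\infty\le Cn^{-\gamma}$ on the cell for some polynomial $m_0$ of degree at most $\beta_0$.

The kernel $K_j(x,\cdot)$ is bounded by $C/\lambda_j$ and supported on a cube of volume at most $\lambda_j$. It reproduces polynomials of degree at most $\beta_0$. Applying Taylor's theorem on each such cube, we obtain

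$$
\sup_x\int|K_j(x,x')|\,dx'\le C,\qquad \sup_x\int K_j(x,x')^2dx'\le\frac C{\lambda_j},\qquad \|K_jm-m\|_\infty\le Cn^{-\gamma}\lambda_j^\gamma. \tag{S11}
$$

Let $W$ be the polynomial obtained by applying Step 2 to the errors in place of the outcomes. Set

$$
e=m-\hat m,\qquad H=1+\|W\|_\infty+\|e+W\|_\infty.
$$

**Lemma S4.** On $\mathcal G$, we have $\|e+W\|_\infty\le Cn^{-\gamma}$. Given the pilot covariates, $W$ and $-W$ have the same law. Also, $\mathbb E\{\mathbb I(\mathcal G)H^{13}\}\le C$.

*Proof.* On $\mathcal G$, interpolation is a uniformly bounded linear map that reproduces $m_0$. The median is translation equivariant and Lipschitz in the maximum norm. Hence $\|\hat m-m_0-W\|_\infty\le C\|m-m_0\|_\infty$, which gives the first claim.

The second claim holds because $W$ is an odd function of errors that are conditionally independent and symmetric.

A median of 31 numbers exceeds $t$ in absolute value only if at least 16 of them do. Given pilot covariates in $\mathcal G$, the groups are independent, and each interpolated error coefficient exceeds $t$ in absolute value with probability at most $C/t$. Thus $\mathbb P(\|W\|_\infty>t,\ \mathcal G)\le Ct^{-16}$, which gives the moment bound. $\square$

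Given the pilot, define the clipping probability for a fresh observation by

$$
\alpha_j=\sup_{x,\ |t|\le H}\mathbb P(|t+\varepsilon|>l_j\mid X=x).
$$

**Lemma S5.** For every $j\ge0$,

$$
\alpha_1\cdots\alpha_j\le C^{j+1}H^{10}\,U_j^{-3}\prod_{i=1}^jV_i^{-\kappa}.
$$

*Proof.* If $l_i\ge2H$, Markov's inequality gives $\alpha_i\le Cl_i^{-p}$. For the remaining indices, use $\alpha_i\le1=l_i^pl_i^{-p}$.

At each remaining index, both $\kappa\log V_i$ and $(3/2)^i$ are at most $2\log(2H)$. The first sequence decreases geometrically with ratio below $1/2$, and the second increases with ratio $3/2$. Their sums over these indices are therefore at most $4\log(2H)$ and $6\log(2H)$. Hence the product of $l_i^p$ over these indices is at most $(2H)^{10}$.

Finally, $\sum_{i=1}^j\log U_i=3\log U_j-3$. $\square$

### S3.2 Variance and bias in one cell

**Lemma S6.** The cell estimate (4) satisfies $\mathbb ES^2\le CN$.

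*Proof.* We have $\psi_j(y)^2\le Cl_j^{2-p}|y|^p$ and $l_j^{2-p}=V_jU_j^{1/\kappa}\le V_jU_j$. Also, $0\le1-\psi_i'(y)\le\mathbb I(|y|>l_i)$.

Integrate the square of (3) from its last observation back to its first. By (S11), Lemma S5 and the identity $U_{j-1}^3=U_j^2$,

$$
\mathbb E(T_j^2\mid\text{pilot})\le C^jH^2V_jU_j\prod_{i<j}\frac{\alpha_i}{\lambda_i}\le C^jH^{12}\,\frac{V_j}{U_j}\prod_{i<j}\frac1{\lambda_iV_i^\kappa}=C^jH^{12}\frac N{U_j}.
$$

The last equality uses (S2). In addition, $|T_0|\le2L+H$.

Since $\mathbb P\{\mathrm{Poisson}(1)\ge k\}\ge\exp(-1)/k!$, Minkowski's inequality and Lemma S4 give

$$
(\mathbb ES^2)^{1/2}\le C+C\sqrt N\sum_{j\ge1}\{C^j(k_0+j)!/U_j\}^{1/2}\le C\sqrt N.
$$

The series converges because $U_j$ grows doubly exponentially. $\square$

**Lemma S7.** The cell estimate satisfies $|\mathbb ES-\int m|\le Cn^{-\gamma}N^{-\theta}$.

*Proof.* The bounds in Lemma S6 justify taking expectations term by term. Thus

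$$
\mathbb ES=\mathbb E\Big\{\int\hat m+\sum_{j\ge1}\mathbb E(T_j\mid\text{pilot})\ \Big|\ \mathcal G\Big\}. \tag{S12}
$$

Define

$$
\Psi_j(x,t)=\mathbb E\{\psi_j(t+\varepsilon)\mid X=x\},\qquad w_j=1-\partial_t\Psi_j,\qquad \Delta_j=\Psi_j-t\,\partial_t\Psi_j.
$$

Then $\Psi_j=t-tw_j+\Delta_j$. By symmetry of the error, $\Psi_j$ and $\Delta_j$ are odd in $t$, and $w_j$ is even.

The functions $1-\psi_j'$, $\psi_j''$ and $\psi_j'''$ vanish on $[-l_j,l_j]$. In particular, $|\partial_t^3\Psi_j|\le C\alpha_jl_j^{-2}$ for $|t|\le H$. We also have $\partial_t^2\Psi_j(x,0)=0$ and $\partial_t\Delta_j=-t\,\partial_t^2\Psi_j$. For $|t|\le H$, it follows that

$$
|w_j|+|\partial_tw_j|\le C\alpha_j,\qquad |\Delta_j|+|\partial_t\Delta_j|\le CH^3\alpha_jl_j^{-2}\le CH^3\alpha_j\lambda_j^\gamma. \tag{S13}
$$

The last inequality holds because $l_j^{-2}\le V_j^{-\kappa}\le V_j^{-(\theta-\kappa)}=\lambda_j^\gamma$, by Lemma S1.

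For a function $f$ with $\|f\|_\infty\le H$, write $w_j^f(x)=w_j(x,f(x))$, and define $\Delta_j^f$ in the same way. Define linear functionals by

$$
\Lambda_1^f(u)=\int u,\qquad \Lambda_{j+1}^f(u)=\Lambda_j^f(w_j^f\,K_ju).
$$

They satisfy $|\Lambda_j^f(u)|\le C^j\alpha_1\cdots\alpha_{j-1}\|u\|_\infty$. Independence of the observations in (3) gives

$$
\begin{aligned}
\mathbb E(T_j\mid\text{pilot})&=\Lambda_j^e(e-w_j^ee+\Delta_j^e)\\
&=\Lambda_j^e(e)-\Lambda_{j+1}^e(e)+\Lambda_j^e\{w_j^e(K_je-e)\}+\Lambda_j^e(\Delta_j^e).
\end{aligned}
$$

By Lemma S5, $\Lambda_j^e(e)\to0$. The first two terms therefore telescope to $\int e=\int m-\int\hat m$.

For the third term, note that $K_je-e=K_jm-m$, because $K_j$ reproduces $\hat m$. By (S11), Lemma S5 and (S2),

$$
\sum_{j\ge1}\big|\Lambda_j^e\{w_j^e(K_je-e)\}\big|\le H^{10}n^{-\gamma}N^{-\theta}\sum_{j\ge1}C^jU_j^{-3}\le CH^{10}n^{-\gamma}N^{-\theta}. \tag{S14}
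$$

The fourth terms sum to $\Phi(e)$, where $\Phi(f)=\sum_{j\ge1}\Lambda_j^f(\Delta_j^f)$. By (S13) and Lemma S5, this series converges absolutely and is bounded by $CH^{13}$. It is odd in $f$, so Lemma S4 gives

$$
\mathbb E\{\Phi(-W)\mid\mathcal G\}=0. \tag{S15}
$$

In the $j$th summand of $\Phi(e)$, replace $e$ by $-W$ in one of its $j$ factors at a time. Both functions are bounded by $H$, so (S13) applies between them. On $\mathcal G$, Lemmas S4 and S5 and (S2) give

$$
|\Phi(e)-\Phi(-W)|\le\|e+W\|_\infty\sum_{j\ge1}jC^jH^3\lambda_j^\gamma\,\alpha_1\cdots\alpha_j\le CH^{13}n^{-\gamma}N^{-\theta}. \tag{S16}
$$

Insert (S14)–(S16) into (S12), and use the moment bound in Lemma S4. $\square$

### S3.3 Completion of the proof

By Lemmas S6 and S7 and (S1), the average of the independent cell estimates has mean squared error at most

$$
CN/n_*+Cn^{-2\gamma}N^{-2\theta}\le Cn^{-2r}.
$$

Clipping to $[-2L,2L]$ cannot increase the error. By Chebyshev's inequality, the event $M>n$ in Step 1 has probability at most $2/n$. Returning zero on that event adds at most $C/n\le Cn^{-2r}$ to the risk.

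Finally, let $n$ again be the size of the trial, and condition on all the pairs $(A_i,R_i)$. By Assumption 1, the completers in each arm form an independent sample from the regression model just analyzed. Outside an event of probability at most $C/n$, each arm has at least $cn$ completers. Since the estimates are bounded,

$$
\mathbb E\Big\{\hat\mu_a-\int(h+ag)\Big\}^2\le Cn^{-2r},\qquad a=0,1.
$$

Also, $\mathbb E(\hat\rho_1-\rho_1)^2\le C/n$. The identity

$$
\hat\tau-\tau=\hat\rho_1\Big(\hat\mu_1-\hat\mu_0-\int g\Big)+(\hat\rho_1-\rho_1)\int g
$$

now proves Theorem 2. $\square$
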